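# Kalman Filters Aggregated Online: the Exact Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much online aggregation of filters gains when the experts are Kalman recursions. An arbitrary, possibly unbounded signal is observed in Gaussian noise of variance $\sigma^2$ and must be estimated causally. Given $M$ Kalman filters, all of which may be misspecified, we construct a filter whose cumulative risk exceeds that of the best one by at most $4\sigma^2\log M$ at every horizon $T$. The constant $4$ is optimal. For $M$ arbitrary filters, we show that the minimax regret is asymptotically $\frac{4}{\pi^2}\sigma^2\Lambda(\log\Lambda)^2\log M$, where $\Lambda=\log(T/\log M)$. The first result rests on a new sharp inequality: Stein's unbiased risk estimate is a mixable loss on Kalman updates, and the aggregate is obtained by solving a Riccati differential equation. We also give time-uniform deviation bounds and an application to the prediction of random walks.

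## 1. Introduction

We observe $y_t=f_t+\varepsilon_t$ for $t\ge1$, where the noise is $\mathcal N(0,\sigma^2)$ and the signal $f_t$ is never revealed. After seeing $y_t$, each of $M\ge2$ experts produces an estimate $\hat f_t^{(m)}$ of $f_t$. We look for estimates $\hat f_t$ whose loss
$$
L_T=\sum_{t=1}^T(\hat f_t-f_t)^2
$$
satisfies, with $L_T^{(m)}$ the loss of the $m$th expert,
$$
\mathbb E L_T\le \mathbb E L_T^{(m)}+R\qquad\text{for every signal and every }1\le m\le M. \tag{1}
$$

Adjakossa, Goude and Wintenberger (2020) argued that Kalman recursions should be easier to aggregate than black boxes, because each one computes a variance along with its forecast. Their procedure, KAO, exploits these variances and allows unbounded responses. Its model selection regret is $2D^2\log M$, where $D$ bounds the distance between the forecasts and the conditional mean, and its analysis requires all the models to be well specified. Comparing KAO with the batch procedure of Leung and Barron (2006), the authors single out these two restrictions.

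For one-step prediction of an arbitrary signal, $D^2$ cannot be removed. If two recursions predict $\pm D$ and $f_1=\pm D$, every procedure has regret at least $D^2$ in one of the two cases. We show that in filtering both restrictions disappear, and that the advantage of Kalman experts can be computed exactly.

Let $R^{\rm Kal}(T,M)$ be the infimum of the $R$ for which some procedure achieves (1) against every family of $M$ Kalman filters. Define $R^{\rm all}(T,M)$ in the same way for arbitrary filters. We prove that
$$
R^{\rm Kal}(T,M)\le4\sigma^2\log M\qquad\text{for all }T\text{ and }M, \tag{2}
$$
and that, as $\Lambda=\log(T/\log M)\to\infty$, uniformly in $M$,
$$
R^{\rm Kal}(T,M)\sim4\sigma^2\log M,\qquad
R^{\rm all}(T,M)\sim\frac4{\pi^2}\,\sigma^2\Lambda(\log\Lambda)^2\log M. \tag{3}
$$
Thus the Kalman structure divides the minimax regret by $\Lambda(\log\Lambda)^2/\pi^2$.

The closest earlier results concern batch aggregation of affine estimators. Leung and Barron (2006) obtain $4\sigma^2\log M$ for orthogonal projections. Dalalyan and Salmon (2012) obtain $8\sigma^2\log M$ under a commutativity assumption. Bellec (2018) treats general affine estimators with a larger constant, and Peng (2026) studies aggregation beyond model selection. These procedures use the whole sample to choose their weights, so they are not filters.

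In the causal setting, Weissman et al. (2007) compete with finitely many filters on finite alphabets. Moon and Weissman (2009) and Garber and Hazan (2011) obtain logarithmic regret against finite impulse response filters when the signal and the noise are bounded. No and Weissman (2014) identify the minimax regret with a channel capacity, in continuous time and for a signal whose law belongs to a known class. To our knowledge, (2) and both equivalents in (3) are new.

## 2. Preliminaries

### 2.1. Signals and filters

Let $(\mathcal G_t)$ be a filtration. We assume that $f_t\in\mathbb R$ is $\mathcal G_{t-1}$-measurable, and that $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$. The signal may therefore be deterministic, random, or chosen by an adversary who sees the past. We write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal G_{t-1}]$.

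A *filter* is a sequence of $\mathcal G_{t-1}$-measurable random functions $g_t:\mathbb R\to\mathbb R$, and its estimate is $g_t(y_t)$. We call $s_t(y)=g_t(y)-y$ its *correction*. At time $t$, an aggregation procedure receives the functions $g_t^{(1)},\dots,g_t^{(M)}$ and the observation $y_t$, and returns $\hat f_t$.

The variance $\sigma^2$ is known. Dividing the data by $\sigma$, we take $\sigma=1$ in all algorithms, lemmas and proofs. We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and $C$ for absolute constants.

### 2.2. The Kalman recursion

The $m$th expert works with the state-space model
$$
\theta_t^{(m)}=K^{(m)}\theta_{t-1}^{(m)}+z_t^{(m)},\qquad y_t={X_t^{(m)}}^\top\theta_t^{(m)}+\varepsilon_t^{(m)},
$$
with noise variances $Q^{(m)}$ and $\sigma^{2(m)}>0$. Its recursion provides a forecast $\hat y_t^{(m)}$ and a state covariance $P_t^{(m)}$. Its updated estimate of the signal is
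$$
\hat f_t^{(m)}=y_t-a_t^{(m)}\big(y_t-\hat y_t^{(m)}\big),\qquad
a_t^{(m)}=\frac{\sigma^{2(m)}}{{X_t^{(m)}}^\top P_t^{(m)}X_t^{(m)}+\sigma^{2(m)}}.
$$
The denominator is the predictive variance used by KAO. We never assume that the model is correct. We use only that the correction has the form
$$
s_t^{(m)}(y)=c_t^{(m)}-a_t^{(m)}y,\qquad 0\le a_t^{(m)}\le1, \tag{4}
$$
with predictable coefficients. The state dimensions are arbitrary, and the parameters may be re-estimated from past data.

### 2.3. Stein's risk estimate

Let $s$ be a predictable $C^1$ correction such that $s$ and $s'$ grow polynomially. Gaussian integration by parts gives the identity of Stein (1981):
$$
\mathbb E_{t-1}\big(y_t+s(y_t)-f_t\big)^2=1+\mathbb E_{t-1}U[s](y_t),\qquad U[s]=s^2+2s'. \tag{5}
$$
For the correction (4), $U[s]=s^2-2a$.

## 3. Aggregation of Kalman filters

### 3.1. Mixability properties

We show that $U$ is mixable on Kalman corrections, in the sense of Vovk (1990), provided that the aggregate may be nonlinear.

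**Theorem 3.1.** *Let $w_1,\dots,w_M>0$ sum to one, and let $s_m(y)=c_m-a_my$ with $0\le a_m\le1$. Set*
$$
W=-4\log\sum_{m=1}^Mw_me^{-U[s_m]/4}.
$$
*Then the Riccati equation $s^2+2s'=W$ has a solution defined on all of $\mathbb R$. It grows at most linearly and can be chosen measurably in $(w,a,c)$.*

The relation between Stein's estimate and second-order differential operators is classical (Brown, 1971; Stein, 1981). It reduces the theorem to the following inequality, which is the main step.

**Lemma 3.2.** *For every compactly supported $u\in H^1(\mathbb R)$, we have $\int(4u'^2+Wu^2)\ge0$.*

*Proof.* By density, take $u$ smooth with $\int u^2=1$. Let $p=(u^2+\epsilon\varphi)/(1+\epsilon)$. By convexity, its Fisher information $J=\int p'^2/p$ is at most $4\int u'^2+\epsilon$. Letting $\epsilon\to0$, it suffices to prove $J+\int Wp\ge0$.

Draw $Y\sim p$. Given $Y$, draw an index $m$ with probability $\rho_m(Y)$, where $\rho_m=w_me^{(W-U[s_m])/4}$. Let $\bar w$ be the marginal law of the index and $\mathbb E^m$ the expectation given the index. Let $I_m$ be the relative entropy of the conditional law of $Y$ with respect to $p$. Since $W=U[s_m]+4\log(\rho_m/w_m)$,
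$$
\int Wp=\sum_m\bar w_m\big(\mathbb E^mU[s_m]+4I_m\big)+4\,\mathrm{KL}(\bar w\,\|\,w). \tag{6}
$$

*Step 1: transport to the Gaussian law.* Put $G=\Phi^{-1}(\int_{-\infty}^Yp)$, a standard Gaussian variable. Write the derivative of this map as $\tau(G)=p(Y)/\varphi(G)$. Outside a compact set $p$ is a multiple of $\varphi$, so $\tau\to1$ at $\pm\infty$ by Mills' ratio. Hence $\log\tau$ is bounded.

Differentiating $p(Y)=\varphi(G)\tau(G)$ gives $(p'/p)(Y)=\tau'(G)-G\tau(G)$. In particular $\tau'$ grows at most linearly, and integration by parts yields
$$
J=\mathbb E\tau^2+\mathbb E\tau'^2 .
$$
This is the one-dimensional case of an identity of Kolesnikov (2013). Define
$$
B=(\mathbb E\tau)^2,\qquad b=\min(B,1),\qquad \xi=\frac{\tau(G)}{\mathbb E\tau}-1,\qquad V=\mathbb E\xi^2 .
$$
The Gaussian Poincaré inequality gives $\mathbb E\tau'^2\ge BV$, and therefore
$$
J\ge B+2bV. \tag{7}
$$

*Step 2: the risk of one expert.* Fix $m$ and write $a=a_m$, $I=I_m$ and $v=\mathbb E^mG^2$. Relative entropy is invariant under $Y\mapsto G$. So the conditional differential entropy of $G$ is $\frac12\log(2\pi)+v/2-I$, and that of $Y$ is obtained by subtracting $\mathbb E^m\log\tau$. Gaussian laws maximize entropy at a given variance, whence
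$$
2I\ge v-1-\log v,\qquad \log\operatorname{Var}^m(Y)\ge v-1-2I-2\mathbb E^m\log\tau. \tag{8}
$$
With the convention $0\log0=0$, we have
$$
\mathbb E^ms_m^2\ge a^2\operatorname{Var}^m(Y)\ge a+a\log\big(a\operatorname{Var}^m(Y)\big).
$$
Also $a\log B\le a\log b+B-b$, because $a\le1$. Setting $d(a,b)=a\log(a/b)-a+b$, we obtain
$$
-\mathbb E^mU[s_m]-4I\le B-d(a,b)+a(1-v)+2a\,\mathbb E^m\log(1+\xi)-(4-2a)I. \tag{9}
$$

*Step 3: the fluctuations of $\tau$.* Let $\psi=2b\xi+\frac23b\xi^2+\frac43bV$. This variable does not depend on $m$, and $\mathbb E\psi=2bV$. We claim that
$$
2a\,\mathbb E^m\log(1+\xi)\le\mathbb E^m\psi+\gamma I,\qquad
\gamma=\begin{cases}2(a-b),&a\ge b,\\ (b-a)^2/b,&a<b.\end{cases} \tag{10}
$$
We use the variational inequality $\mathbb E^mh\le I+\log\mathbb Ee^h$ for functions $h$ of $G$.

If $a\ge b$, then $2a\log(1+\xi)\le2b\xi+\gamma\log(1+\xi)$, and $\mathbb E^m\log(1+\xi)\le I$. This proves (10).

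If $a<b$, put $\lambda=-2b/(b-a)$. From $\log(1+\xi)\le\xi$ we get
$$
2a\log(1+\xi)-\psi\le\gamma h,\qquad h=\lambda\xi-\lambda^2\xi^2/6-\lambda^2V/3 .
$$
We have $e^{z-z^2/6}\le1+z+z^2/3$ on $\mathbb R$ (Delyon, 2009). Indeed, the logarithm of the right side divided by the left vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$. Since $\mathbb E\xi=0$, it follows that $\mathbb Ee^h\le1$, and (10) holds again.

*Step 4: a scalar inequality.* Let $\kappa=2-a-\gamma/2$. We claim that $\kappa>0$ and
$$
(a-b)(1-v)-\kappa(v-1-\log v)\le d(a,b). \tag{11}
$$
The left side can only increase if $\kappa$ is replaced by some $\kappa_0\le\kappa$. If $\kappa_0$ and $\kappa_0+a-b$ are positive, its supremum over $v>0$ is then $d(\kappa_0,\kappa_0+a-b)$.

If $a\ge b$, then $\kappa=2-2a+b\ge b$. Take $\kappa_0=b$ and note that
$$
d(a,b)-d(b,a)=(a+b)\log(a/b)-2(a-b)\ge0 .
$$

If $a<b$, put $x=(b-a)/b\in(0,1]$. Since $b\le1$ and $\gamma\le bx$, we may take $\kappa_0=b(1+x/2)$. Then
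$$
d(\kappa_0,\kappa_0-bx)=\frac{bx^2}2\int_0^1\frac{2z\,dz}{1+x(\frac12-z)},\qquad
d(a,b)=\frac{bx^2}2\int_0^1\frac{2z\,dz}{1-x(1-z)} .
$$
The second integral is at least $1+x/3$. The first is convex in $x$, equals $1$ at $x=0$, and equals $3\log3-2<4/3$ at $x=1$. It is thus at most $1+x/3$, which proves (11).

*Step 5: conclusion.* Combining (9), (10), the first part of (8), and (11) gives
$$
-\mathbb E^mU[s_m]-4I_m\le B+b\,\mathbb E^m(1-G^2)+\mathbb E^m\psi .
$$
The average of the right side under $\bar w$ is $B+2bV$. The lemma follows from (6) and (7). ∎

*Proof of Theorem 3.1.* Let $u_n$ solve $4u''=Wu$ with $u_n(-n)=0$ and $u_n'(-n)=1$. Suppose that it vanishes at some $z>-n$. Then $u_n\mathbf 1_{[-n,z]}$ is a zero, hence a minimizer, of the quadratic form in Lemma 3.2. It is therefore a weak solution on $\mathbb R$, and so it is $C^1$. This contradicts its corner at $-n$.

Thus $S_n=2u_n'/u_n$ solves the Riccati equation on $(-n,\infty)$, with $S_n(-n+)=+\infty$. Solutions cannot cross, so $S_{n+1}<S_n$.

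Next, let $S$ be any solution on $[y-1,y+1]$, and let $\omega\ge0$ be the maximum of $|W|^{1/2}$ there. Where $S>\omega$ we have $S'\le-(S-\omega)^2/2$. If $S(y)>\omega+2$, the solution would therefore blow up backwards within time $1$. Symmetrically, $S(y)<-\omega-2$ would force a forward blow-up. Hence $|S(y)|\le\omega+2$.

Since $W=O(1+y^2)$, the limit $s=\lim_nS_n$ is finite and grows at most linearly. It solves the equation by dominated convergence. It is measurable in the parameters because each $S_n$ is continuous in them. ∎

### 3.2. Riccati aggregation for model selection

> **Algorithm 1: Riccati aggregation**
>
> **Initialization:** positive weights $\rho_1^{(m)}$ summing to one.
>
> **Inputs** at time $t$: the corrections (4) and $y_t$.
>
> **Recursion:** set $W_t=-4\log\sum_m\rho_t^{(m)}e^{-U[s_t^{(m)}]/4}$, and let $s_t$ be the solution of $s^2+2s'=W_t$ given by Theorem 3.1. Then
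> $$\hat f_t=y_t+s_t(y_t),\qquad \rho_{t+1}^{(m)}\propto\rho_t^{(m)}\exp\big(-U[s_t^{(m)}](y_t)/4\big).$$

The algorithm needs neither the horizon nor any bound on the signal or the experts.

**Theorem 3.3.** *For every signal, all filters of the form (4), and all $T$ and $m$, Algorithm 1 satisfies*
$$
\mathbb EL_T\le\mathbb EL_T^{(m)}-4\sigma^2\log\rho_1^{(m)} .
$$
*In particular, (2) holds.*

*Proof.* For every sequence of observations, the normalizing constants telescope:
$$
\sum_{t=1}^TU[s_t](y_t)=-4\log\sum_{k=1}^M\rho_1^{(k)}e^{-\frac14\sum_{t\le T}U[s_t^{(k)}](y_t)}
\le\sum_{t=1}^TU[s_t^{(m)}](y_t)-4\log\rho_1^{(m)}. \tag{12}
$$
All the risk estimates are at least $-2$, so their expectations are well defined. Take expectations and apply (5). ∎

### 3.3. Deviation bounds and vector observations

At the price of a larger constant, convex weights control the realized loss in any dimension. In this subsection $y_t\in\mathbb R^n$, $\varepsilon_t\sim\mathcal N(0,\sigma^2I_n)$, and $s_t^{(m)}(y)=c_t^{(m)}-A_t^{(m)}y$ with $0\preceq A_t^{(m)}\preceq I_n$. The procedure is a sequential form of $Q$-aggregation (Dai, Rigollet and Zhang, 2012), and the proof adapts the pairwise argument of Bellec (2018).

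> **Algorithm 2: sequential $Q$-aggregation**
>
> **Initialization:** positive weights $\rho_1^{(m)}$ summing to one.
>
> **Inputs** at time $t$: $s_m=s_t^{(m)}(y_t)$ and $U_m=|s_m|^2-2\operatorname{tr}A_t^{(m)}$.
>
> **Recursion:** with $s_\rho=\sum_m\rho^{(m)}s_m$, minimize over the simplex:
> $$\rho_{t+1}=\arg\min_\rho\ \sum_m\rho^{(m)}\big(U_m-\tfrac12|s_m-s_\rho|^2\big)+10\,\mathrm{KL}(\rho\,\|\,\rho_t).$$
> Return $\hat f_t=y_t+s_{\rho_{t+1}}$.

**Theorem 3.4.** *For every signal, every expert $k$ and every $x>0$, with probability at least $1-e^{-x}$, Algorithm 2 satisfies*
$$
L_T\le L_T^{(k)}+10\sigma^2\big(x-\log\rho_1^{(k)}\big)\qquad\text{for all }T\ge1 .
$$

*Proof.* Write $w=\rho_t$, $\rho=\rho_{t+1}$ and $\lambda=1/10$. The objective is strictly convex and its minimizer is interior. Hence
$$
U_m-\tfrac12|s_m-s_\rho|^2+10\log(\rho^{(m)}/w^{(m)})
$$
does not depend on $m$. Put $N_m=2\varepsilon_t^\top s_m+2\operatorname{tr}A_t^{(m)}$, so that $|s_m+\varepsilon_t|^2=U_m+N_m+|\varepsilon_t|^2$. Put also $Z_m=N_m-N_k-\frac12|s_m-s_k|^2$. The bias–variance decomposition under $\rho$, followed by the variational inequality, gives
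$$
\begin{aligned}
\lambda\big(|s_\rho+\varepsilon_t|^2-|s_k+\varepsilon_t|^2\big)-\log\frac{\rho^{(k)}}{w^{(k)}}
&=\lambda\sum_m\rho^{(m)}Z_m-\mathrm{KL}(\rho\,\|\,w)\\
&\le\log\sum_mw^{(m)}e^{\lambda Z_m}.
\end{aligned}
$$
In an eigenbasis of $A_t^{(k)}-A_t^{(m)}$, each coordinate of $s_m-s_k$ has the form $c+d\varepsilon$, with $c,d$ predictable and $|d|\le1$. So $\mathbb E_{t-1}e^{\lambda Z_m}$ is a product of factors
$$
\alpha^{-1/2}e^{-2\lambda d}\exp\Big(\frac{\lambda c^2}2\Big[\frac{\lambda(2-d)^2}\alpha-1\Big]\Big),\qquad\alpha=1-4\lambda d+\lambda d^2 .
$$
We have $\alpha-\lambda(2-d)^2=1-4\lambda>0$. Moreover $\alpha\ge e^{-4\lambda d}$, since $e^{-z}\le1-z+5z^2/8$ for $|z|\le2/5$. Each factor is thus at most one.

It follows that $e^{\lambda(L_t-L_t^{(k)})}\rho_1^{(k)}/\rho_{t+1}^{(k)}$ is a nonnegative supermartingale starting at one. Ville's inequality and $\rho_{t+1}^{(k)}\le1$ conclude the proof. ∎

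## 4. Aggregation of arbitrary filters

### 4.1. A substitute for the derivative

We return to scalar observations. For a general filter, the derivative in (5) may not exist, and its variance may be arbitrarily large. We replace it by a convolution with negligible bias and controlled variance.

**Lemma 4.1.** *For all large $r$ there is a real kernel $\Psi$ with $\|\Psi\|_1\le Cr\log r$ and the following property. If $f\in\mathbb R$, $y=f+\varepsilon$ with $\varepsilon\sim\mathcal N(0,1)$, and $u$ is measurable with $|u|\le2r$, then*
$$
\big|\mathbb E(\Psi*u)(y)-\mathbb E\,\varepsilon u(y)\big|\le Cre^{-r^2}, \tag{13}
$$
$$
\mathbb E(\Psi*u)(y)^2\le\Omega^2\big(\mathbb Eu(y)^2+8r\varphi(r)\big), \tag{14}
$$
*where $\Omega=\frac2\pi r\log r\,\big(1+C(\log r)^{-1/3}\big)$.*

*Proof.* Set $\delta=(\log r)^{-1/3}$, $\varrho=(1+\delta)r$, $k=r^2\cosh(2\pi)$ and $\Omega_0=(\varrho/\pi)\log(2k)$. Define
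$$
\chi(\omega)=1-\exp\Big(-\frac{k}{\cosh(\pi\omega/\varrho)}\Big),\qquad\kappa(\omega)=2\int_{\omega/2}^\omega\chi .
$$
Let $\Psi$ be the real Schwartz function with $\int\Psi(x)e^{-i\omega x}dx=i\kappa(\omega)$.

On the real line, $0\le\chi(\omega)\le\min(1,e^{-\pi(|\omega|-\Omega_0)/\varrho})$ and $\kappa'(\omega)=2\chi(\omega)-\chi(\omega/2)$. An interval $[\omega/2,\omega]$ meets $[0,\Omega_0]$ in length at most $\Omega_0/2$. Therefore
$$
\|\kappa\|_\infty\le\Omega_0+2\varrho/\pi,\qquad\|\kappa\|_2^2\le C\Omega_0^3,\qquad\|\kappa'\|_2^2\le C\Omega_0 .
$$
The Carlson–Beurling inequality $\|h\|_1^2\le C\|\hat h\|_2\|\hat h'\|_2$ gives $\|\Psi\|_1\le C\Omega_0$.

*Bias.* For $|\omega|\le2r$ we have $1-\chi(\omega)\le e^{-r^2}$. For $|\omega|>2r$ we have $e^{-\omega^2/2}\le e^{-r^2}e^{-\omega^2/4}$. So $(\kappa(\omega)-\omega)e^{-\omega^2/2}$ and its derivative have $L^2$ norms at most $Ce^{-r^2}$. The same inequality gives $\|\Psi*\varphi-\varphi'\|_1\le Ce^{-r^2}$. The difference in (13) equals $((\Psi*\varphi-\varphi')*u)(f)$, and (13) follows.

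*Variance.* In the strip $|\operatorname{Im}\omega|<\varrho/2$, the real part of $\cosh(\pi\omega/\varrho)$ is positive. Hence $\chi$ is analytic there, and
$$
|\chi(\omega)|\le\min\big(2,\;k/\sinh(\pi|\operatorname{Re}\omega|/\varrho)\big).
$$
The squared $L^2$ norm of $\kappa'$ on each horizontal line of the strip is thus at most $C\Omega_0$. By the Paley–Wiener theorem, $\int x^2\Psi(x)^2e^{\varrho|x|}dx\le C\Omega_0$. By Cauchy–Schwarz,
$$
E:=\int|\Psi(x)|\big(e^{r|x|/2}-1\big)dx\le\frac r2\int|x\Psi(x)|e^{r|x|/2}dx\le C\sqrt{r\Omega_0/\delta}\le Cr(\log r)^{2/3}.
$$

Let $\varphi_*$ equal $\varphi$ on $[-r,r]$ and $\varphi(r)e^{-r(|x|-r)}$ elsewhere. Then $\varphi_*\ge\varphi$ and $\int(\varphi_*-\varphi)\le2\varphi(r)/r$. Put $\beta=\varphi_*(\cdot-f)^{1/2}$, whose logarithm is $r/2$-Lipschitz. We have
$$
\beta(x)(\Psi*u)(x)=(\Psi*(\beta u))(x)+\int\Psi(z)\Big(\frac{\beta(x)}{\beta(x-z)}-1\Big)(\beta u)(x-z)\,dz .
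$$
Plancherel's identity and Young's inequality give
$$
\|\beta\,(\Psi*u)\|_2\le(\|\kappa\|_\infty+E)\|\beta u\|_2\le\Omega\|\beta u\|_2,
$$
which implies (14). ∎

### 4.2. Aggregation with the linearized risk

We use $\Psi$ to estimate the centered linearized risk that appears in KAO and in Wintenberger (2017). The update is the product rule of Cesa-Bianchi, Mansour and Stoltz (2007).

> **Algorithm 3: aggregation of arbitrary filters**
>
> **Parameters:** $r=\sqrt{2\Lambda}$, the kernel $\Psi$, and $\eta^{-1}=\frac8{\pi^2}(r\log r)^2\big(1+(\log r)^{-1/4}\big)$.
>
> **Initialization:** $\rho_1^{(m)}=1/M$.
>
> **Inputs** at time $t$: $y_t$ and the corrections clipped to $[-r,r]$, denoted $s_m$.
>
> **Recursion:** set $\bar s=\sum_m\rho_t^{(m)}s_m$ and $u_m=s_m-\bar s$. Return $\hat f_t=y_t+\bar s(y_t)$, and update
> $$\mathscr L_t^{(m)}=2(\bar su_m+\Psi*u_m)(y_t),\qquad\rho_{t+1}^{(m)}=\rho_t^{(m)}\big(1-\eta\mathscr L_t^{(m)}\big).$$

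**Theorem 4.2.** *As $\Lambda\to\infty$, uniformly over $M$, the signal and the filters, Algorithm 3 satisfies (1) with*
$$
R=\Big(\frac4{\pi^2}+o(1)\Big)\sigma^2\Lambda(\log\Lambda)^2\log M .
$$

*Proof.* We have $\sum_m\rho_t^{(m)}\mathscr L_t^{(m)}=0$ and $\eta|\mathscr L_t^{(m)}|\le C/\log r$. The weights therefore remain positive and sum to one for large $r$.

Clipping increases the loss of an expert by at most $(|\varepsilon_t|-r)_+^2$, whose mean is at most $e^{-r^2/2}$. With all functions evaluated at $y_t$, (13) gives
$$
\mathbb E_{t-1}\big[(\bar s+\varepsilon_t)^2-(s_m+\varepsilon_t)^2\big]\le-\mathbb E_{t-1}\big[\mathscr L_t^{(m)}+u_m^2\big]+Cre^{-r^2}.
$$
By (14) and Minkowski's inequality,
$$
\mathbb E_{t-1}(\mathscr L_t^{(m)})^2\le4(\Omega+r)^2\big(\mathbb E_{t-1}u_m^2+8r\varphi(r)\big).
$$
Now $\log(1-z)\ge-z-(1+|z|)z^2/2$ for $|z|\le1/3$. Also $2\eta(\Omega+r)^2(1+C/\log r)\le1$ for large $r$. Consequently
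$$
-\mathbb E_{t-1}\big[\mathscr L_t^{(m)}+u_m^2\big]\le\eta^{-1}\mathbb E_{t-1}\log\frac{\rho_{t+1}^{(m)}}{\rho_t^{(m)}}+8r\varphi(r).
$$
Summing over $t$, we obtain (1) with
$$
R=\eta^{-1}\log M+CTre^{-r^2/2}=(\eta^{-1}+Cr)\log M .
$$
Finally, $\eta^{-1}\sim\frac4{\pi^2}\Lambda(\log\Lambda)^2$ and $r=o(\eta^{-1})$. ∎

## 5. Optimality of the regret bounds

### 5.1. Regret and information

Let $\nu_0,\nu_1$ be laws with finite variance. Put $q_i=\nu_i*\varphi$, and let $g_i(y)=y+q_i'(y)/q_i(y)$ be the corresponding posterior mean. Define
$$
\mathsf A=\int(g_1-g_0)^2\min(q_0,q_1),\qquad
\mathsf B=\int\frac{(q_1-q_0)^2}{\min(q_0,q_1)},\qquad
\mathsf H=1-\int\sqrt{q_0q_1}.
$$
The laws may depend on $T$ and $M$.

**Lemma 5.1.** *Suppose that $T\mathsf H/\log M\to\infty$. There are $M$ filters, each using $g_0$ or $g_1$ according to a deterministic schedule, for which (1) forces*
$$
R\ge(1-o(1))\,\frac{2\mathsf A}{\mathsf B}\log M .
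$$

*Proof.* Eventually $M\le e^{T/8}$. The Gilbert–Varshamov bound then provides $M$ words $c(m,\cdot)\in\{0,1\}^T$ at mutual Hamming distance at least $T/4$. Let $g_t^{(m)}=g_{c(m,t)}$.

Draw $N$ uniformly from $\{1,\dots,M\}$, and then draw the $f_t$ independently with laws $\nu_{c(N,t)}$. Thus $\hat f_t^{(N)}=\mathbb E[f_t\mid N,y_{\le t}]$. Put $\vartheta_t=\mathbb P(c(N,t)=1\mid y_{<t})$ and $q_\vartheta=(1-\vartheta)q_0+\vartheta q_1$. By orthogonality, the excess risk of any procedure over expert $N$ at time $t$ is at least
$$
\mathbb E\operatorname{Var}\big(\hat f_t^{(N)}\mid y_{\le t}\big)
=\mathbb E\Big[\vartheta_t(1-\vartheta_t)\int\frac{q_0q_1}{q_{\vartheta_t}}(g_1-g_0)^2\Big]
\ge\mathsf A\,\mathbb E[\vartheta_t(1-\vartheta_t)].
$$

The mutual information $I(N;y_t\mid y_{<t})$ equals $\mathbb E\,j(\vartheta_t)$, where
$$
j(\vartheta)=(1-\vartheta)\mathrm{KL}(q_0\|q_\vartheta)+\vartheta\,\mathrm{KL}(q_1\|q_\vartheta).
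$$
We have $j(0)=j(1)=0$ and $-j''=\int(q_1-q_0)^2/q_\vartheta\le\mathsf B$. Hence $j(\vartheta)\le\mathsf B\vartheta(1-\vartheta)/2$. Averaging (1) over $N$ and using the chain rule gives
$$
R\ge(2\mathsf A/\mathsf B)\,I(N;y_{\le T}).
$$
By the Bhattacharyya bound, maximum likelihood misidentifies $N$ with probability at most $M(1-\mathsf H)^{T/4}\to0$. Fano's inequality yields $I(N;y_{\le T})\ge(1-o(1))\log M$. ∎

### 5.2. Kalman filters

**Theorem 5.2.** *As $\Lambda\to\infty$, $R^{\rm Kal}(T,M)\sim4\sigma^2\log M$. The lower bound holds even when one of the state-space models generates the data.*

*Proof.* Take $\nu_0=\delta_0$ and $\nu_1=\mathcal N(0,\lambda)$, so that $g_0=0$ and $g_1(y)=\lambda y/(1+\lambda)$. The filters of Lemma 5.1 are then the scalar Kalman filters with $K^{(m)}=0$, $Q^{(m)}=\lambda$, $\sigma^{2(m)}=1$ and $X_t^{(m)}=c(m,t)$.

For fixed $\lambda>0$ we have $\mathsf H>0$, so the lemma applies. As $\lambda\to0$, dominated convergence gives
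$$
\mathsf A\sim\lambda^2,\qquad\mathsf B\sim\frac{\lambda^2}4\int(y^2-1)^2\varphi(y)\,dy=\frac{\lambda^2}2 .
$$
Thus $2\mathsf A/\mathsf B\to4$. The upper bound is Theorem 3.3. ∎

### 5.3. Arbitrary filters

**Theorem 5.3.** *As $\Lambda\to\infty$, $R^{\rm all}(T,M)\sim\frac4{\pi^2}\sigma^2\Lambda(\log\Lambda)^2\log M$.*

The hard signal takes the values $\pm r$ most of the time. The experts differ by a fast oscillation in the valley between these values. The factor $\log\Lambda$ comes from the logarithmic Markov–Bernstein constant of exponential weights (Nevai and Totik, 1986). Chen and Wu (2026) use weighted Bernstein inequalities to bound empirical Bayes regret, and a squared iterated logarithm also appears in their upper bounds.

*Proof.* By Theorem 4.2, only the lower bound remains. Let $r\to\infty$, $n=\lfloor r^2/\log^2r\rfloor$ and $c=2r/\pi$.

*Step 1: an oscillating polynomial.* The probability measure $\mu(dx)=dx/(2\cosh(\pi x/2))$ has Laplace transform $1/\cos\theta$. The Meixner–Pollaczek polynomials are defined by
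$$
\sum_{j\ge0}P_j(x)z^j=(1+z^2)^{-1/2}e^{x\arctan z}.
$$
They are orthonormal for $\mu$, because the product of the series at $z$ and at $z'$ integrates to $1/(1-zz')$. Consider the odd polynomial $F=n^{-1/2}\sum_{j<n}(-1)^jP_{2j+1}$. Differentiating the generating series in $x$ gives
$$
F'=n^{-1/2}\sum_{k<n}(-1)^kP_{2k}\sum_{l<n-k}\frac1{2l+1}.
$$
In $L^2(\mu)$ we therefore have $\|F\|=1$ and $\|F'\|\sim\frac12\log n\sim\log r$.

Cauchy's estimate on $|z|=1/2$ gives $|F(x)|+|F'(x)|\le C4^ne^{0.55|x|}$ for complex $x$. Hence the coefficients of $F$ are at most $C4^n$ in absolute value. Since $1.1<\pi/2$ and $n=o(r^2)$, we also get
$$
\int_{|x|>cr}(F^2+F'^2)\,d\mu\to0. \tag{15}
$$

*Step 2: deconvolution.* Let $\Delta(y)=F(cy)e^{-y^2/4}$, and let $G,G'$ be independent standard Gaussian variables. Define the real signed measure
$$
\nu(dx)=\sqrt{4\pi}\;\mathbb E\big[F\big(2c(x+iG'/\sqrt2)\big)\big]\,\varphi(x)\,dx .
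$$
Since $\mathbb E(G+iG')^j=0$ for $j\ge1$,
$$
(\nu*\varphi)(y)=e^{-y^2/4}\,\mathbb EF\big(cy+\sqrt2c(G+iG')\big)=\Delta(y).
$$
The function $\Delta$ is odd, so $\nu(\mathbb R)=0$. The bound on the coefficients of $F$ shows that the total variation of $\nu$ satisfies
$$
\|\nu\|\le Cn4^n(Cr\sqrt n)^{2n}=e^{o(r^2)}.
$$

*Step 3: the two laws.* Put $\alpha=\varphi(r)/r$. Let $\nu_1$ and $\nu_0$ be the probability measures
$$
(1-\alpha)\frac{\delta_{-r}+\delta_r}2+\frac\alpha{\|\nu\|}\Big(|\nu|\pm\frac\nu r\Big).
$$
Their convolutions with $\varphi$ are $p(1\pm h)$, where
$$
p=(1-\alpha)p_0+\alpha\frac{|\nu|*\varphi}{\|\nu\|},\qquad
p_0(y)=\varphi(r)e^{-y^2/2}\cosh(ry),\qquad
h=\frac{\lambda\Delta}p,
$$
and $\lambda=\alpha/(r\|\nu\|)$. Everywhere, $|h|\le1/r$ and $p\ge(1-\alpha)p_0$.

On $[-r,r]$ we have $p_0\ge\varphi(r)/2$ and $|p_0'/p_0|\le r$. The second term of $p$ and its derivative are bounded by $\alpha$. Hence $p=(1+O(1/r))p_0$ and $|p'/p|\le2r$ on this interval.

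*Step 4: conclusion.* Put $\Theta=2\lambda^2/(c\varphi(r))$, which is at least $e^{-r^2/2-o(r^2)}$. The substitution $x=cy$ sends the measure $\lambda^2e^{-y^2/2}dy/p_0(y)$ to $\Theta\mu(dx)$. Moreover
$$
h'=\frac{\lambda e^{-y^2/4}}p\Big(cF'(cy)-\Big(\frac y2+\frac{p'}p\Big)F(cy)\Big).
$$
Using (15) and the triangle inequality on $[-r,r]$, we find
$$
\int h^2p\sim\Theta,\qquad\int h'^2p\ge(1-o(1))\,\Theta\,(c\log r)^2 .
$$
Since $g_1-g_0=2h'/(1-h^2)$ and $|h|\le1/r$, it follows that
$$
\frac{2\mathsf A}{\mathsf B}\ge\Big(\frac8{\pi^2}-o(1)\Big)r^2\log^2r,\qquad
\mathsf H\ge\frac12\int h^2p\ge e^{-r^2/2-o(r^2)}.
$$
Fix $\gamma\in(0,1)$ and take $r^2=2(1-\gamma)\Lambda$. Then $T\mathsf H/\log M=e^\Lambda\mathsf H\to\infty$, and Lemma 5.1 gives
$$
R^{\rm all}(T,M)\ge(1-\gamma-o(1))\,\frac4{\pi^2}\Lambda(\log\Lambda)^2\log M .
$$
Let $\gamma\to0$. ∎

## 6. Discussion and examples

### 6.1. Comparison with KAO

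KAO treats the variance computed by a recursion as its risk, which is justified when the model is correct. Algorithm 1 uses the same variance to find the slope of the update, and (5) turns that slope into an unbiased risk estimate for every signal. Inequality (12) is the counterpart of the almost sure bound of KAO, and it holds for all sequences of observations.

The constant $D^2$ disappears because the aggregate reacts to $y_t$. Theorem 3.1 shows that the cost of this reaction, namely the term $2s_t'$, is absorbed at temperature $4\sigma^2$.

### 6.2. The static setting

Let $y=f+\varepsilon\in\mathbb R^n$, and consider estimators $S_my+b_m$, where the $S_m$ are commuting symmetric matrices with spectrum in $[0,1]$. Ridge regression with $M$ regularization parameters and starting points is an example. In a common eigenbasis, these estimators are filters of the form (4).

Theorem 3.3 therefore gives an aggregate with excess risk at most $4\sigma^2\log M$. This extends the constant of Leung and Barron (2006) from projections to commuting smoothers with arbitrary shifts.

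### 6.3. The dynamic setting

When the conditional mean dynamics of the signal is known, the filtering bound transfers to prediction. Let the signal be square integrable, with
$$
f_{t+1}=Kf_t+z_{t+1},\qquad\mathbb E[z_{t+1}\mid f_{\le t},y_{\le t}]=0 .
$$
The increments may have jumps and arbitrary stochastic volatility. Consider scalar Kalman recursions with transition $K$ and design $X_t=1$, whose variances are fixed or estimated from past observations. Their forecasts are $\hat y_{t+1}^{(m)}=K\hat f_t^{(m)}$.

**Corollary 6.1.** *With uniform initial weights, the forecasts $\hat y_{t+1}=K\hat f_t$ of Algorithm 1 satisfy*
$$
\sum_{t=1}^T\mathbb E(\hat y_{t+1}-y_{t+1})^2\le\min_m\sum_{t=1}^T\mathbb E\big(\hat y_{t+1}^{(m)}-y_{t+1}\big)^2+4K^2\sigma^2\log M .
$$

*Proof.* For any function $g$ of $y_{\le t}$, orthogonality gives
$$
\mathbb E(Kg-y_{t+1})^2=K^2\mathbb E(g-f_t)^2+\mathbb Ez_{t+1}^2+\sigma^2 .
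$$
Apply Theorem 3.3. ∎

For a random walk, $K=1$. The regret on the predictive risk then depends neither on the horizon nor on the volatility of the walk.

### 6.4. Switching and convex aggregation

The class (4) is closed under switching and under convex combinations, so Theorem 3.3 applies to enlarged families of experts. Against all schedules with at most $k$ switches, the regret is at most $4\sigma^2(\log M+k\log(MT))$.

For convex aggregation, use the averages of $k$ experts, with repetitions allowed. There are at most $(k+1)^{M-1}$ of them. Given weights $w$ in the simplex, draw the $k$ experts independently from $w$. This shows that the regret against the combination $w$ is at most
$$
4\sigma^2(M-1)\log(k+1)+\frac1k\,\mathbb E\sum_{t=1}^T\operatorname{Var}_{m\sim w}\big(\hat f_t^{(m)}\big).
$$
If the last expectation grows polynomially in $T$, a polynomial choice of $k$ gives regret $O(\sigma^2M\log T)$. We make no claim of computational efficiency for these enlarged families.

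## 7. Conclusion

Kalman filters can be aggregated online with regret $4\sigma^2\log M$, with no assumption on the signal or on the validity of the models, and this constant is optimal. For arbitrary filters the minimax regret is larger by a factor asymptotic to $\Lambda(\log\Lambda)^2/\pi^2$. This establishes, for filtering, the benefit of structured experts advocated by Adjakossa, Goude and Wintenberger (2020).

Our results require Gaussian observation noise of known variance. For vector observations with noncommuting gains we obtain the constant $10$, and we do not know whether $4$ remains attainable. That question leads to the extension of Lemma 3.2 to higher dimensions.
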